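# Learning DNF with Respect to the Uniform Distribution from Adversarially Corrupted Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that an $s$-term DNF can be learned with respect to the uniform distribution from a membership oracle that is wrong on an adversarially chosen $\eta$ fraction of the inputs, for values of $\eta$ well beyond the $O(\epsilon/s)$ allowed by the standard Fourier analysis. One algorithm gives two guarantees, each for every fixed $\gamma>0$. In time polynomial in $n$, $s$ and $1/\epsilon$, it reaches error $\epsilon$ for $\eta$ up to order $(\epsilon^2/s)^{2/3+\gamma}$. In time $\mathrm{poly}(n)\cdot(s/\epsilon)^{O(\log\log(s/\epsilon))}$, it reaches error $O(\eta^{1-\gamma})+\epsilon$ for every $\eta$, a bound that does not depend on $s$. For polynomial size and inverse-polynomial error the latter time is $n^{O(\log\log n)}$, where the best previous bound was $n^{O(\log n/\log\log n)}$. Both proofs replace the target by a function that is zero on its negative instances and positive, but not too large, on its positive instances. We also treat depth-3 circuits, nonuniform distributions, and learning without queries.

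## 1 Introduction

Suppose that Bob has secretly chosen a DNF expression $f$ with $s$ terms, and that Alice may ask him for its value at any inputs she likes. Her goal is a hypothesis that differs from $f$ on at most an $\epsilon$ fraction of all inputs. Jackson [9] proved that she can reach it in polynomial time. Now let Bob cheat. Before play begins he selects any $\eta$ fraction of the inputs, and on those he always lies. How large can $\eta$ be if Alice is still to win quickly?

She cannot expect to tolerate $\eta$ much larger than $\epsilon$, since Bob can conceal an entire term of probability $\eta$. If the lies are placed at random, the results of Jackson, Shamir and Shwartzman [10] apply. Deliberate lies are harder to handle. Fourier-based learners for DNF rely on correlations of order $\epsilon/s$, and a corruption of that order can cancel them. Accordingly, the analyses of Kalai, Samorodnitsky and Teng [13] and of Feldman [3] give polynomial time for $\eta=O(\epsilon/s)$. Kalai, Kanade and Mansour [12] give a polynomial-time algorithm that handles far more noise when it only turns negative instances into positive ones. The faster versions of Jackson's algorithm [1, 2] do not address general adversarial noise.

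Gopalan, Kalai and Klivans [7] asked whether DNF can be learned *agnostically*, that is, with error at most $\epsilon$ above that of the best DNF. Their regression algorithm [6], combined with a theorem of Mansour [15], takes time $n^{O(\log n\log\log n)}$ when $s$ and $1/\epsilon$ are polynomial in $n$. Gheorghiu [4] recently improved this to $n^{O(\log n/\log\log n)}$ and obtained polynomial time when $1/\epsilon$ is polylogarithmic. To our knowledge, these are the best results for inverse-polynomial error once $\eta$ exceeds $\epsilon/s$ by a polynomial factor.

We improve both ends of this tradeoff. The table shows the noise rate tolerated, up to constant factors, and the time needed when $s=n$ and $\epsilon=n^{-\Theta(1)}$. The constant $\gamma>0$ is arbitrary.

| Source | Noise rate $\eta$ | Time |
|---|---|---|
| Implicit in [13, 3] | $\epsilon/s$ | polynomial |
| **Theorem 10** | $(\epsilon^2/s)^{2/3+\gamma}$ | polynomial |
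| Gheorghiu [4] | $\epsilon$ | $n^{O(\log n/\log\log n)}$ |
| **Theorem 7** | $\epsilon^{1+\gamma}$ | $n^{O(\log\log n)}$ |

Theorem 10 contains Jackson's theorem as the case $\eta=0$. For $\epsilon=s^{-0.01}$, for example, it raises the noise rate tolerated in polynomial time from $s^{-1.01}$ to $s^{-0.69}$. Theorem 7 comes within an arbitrarily small power of the best possible noise rate, at a slightly superpolynomial cost. We have not been able to obtain polynomial time and a size-independent noise rate together. Also, our error bounds are weaker than the additive guarantee of agnostic learning.

The algorithm itself is known. It builds a bounded function whose Fourier coefficients nearly match those of the oracle [19, 3]. Our contribution is a pair of structural results about DNF that show how robust this algorithm is.

The usual analysis tests the hypothesis against the function that counts satisfied terms. This charges up to $s$ for a single lie. We test against flatter functions, which we call *envelopes*. The first is obtained by erasing variables at random and recording the probability that some satisfied term survives. The second is obtained by branching on variables shared by many terms and then discarding redundant terms.

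Section 2 fixes notation, and Section 3 presents the two tools we borrow. Section 4 proves the size-independent bound, and Section 5 the polynomial-time bound. Sections 6 and 7 give extensions, and Section 8 lists open problems.

## 2 Definitions and notation

### 2.1 Functions and function classes

Boolean functions map $\{0,1\}^n$ to $\{0,1\}$, with 1 meaning `true`. A *term* is a conjunction of literals on distinct variables. We identify a term $T$ with the function it computes and write $V(T)$ for its set of variables. The *width* of $T$ is $|V(T)|$, and the width of a DNF is the largest width of its terms. An empty term is the constant 1, and an empty DNF is the constant 0.

Probabilities and expectations over instances are uniform unless a subscript says otherwise. We write $\|P\|_k=\mathbf E[|P|^k]^{1/k}$. Logarithms written $\log$ are base 2.

### 2.2 Learning model

The learner is given $s$, an accuracy $\epsilon\in(0,1)$, a confidence $\delta$, and a membership oracle $MEM(g)$ for an arbitrary Boolean function $g$. The *target* is a DNF $f$ with at most $s$ terms, and the *noise rate* is
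$$\eta=\mathbf{Pr}[f\ne g].$$
The learner is not told $\eta$. The *error* of a hypothesis $H$ is $\mathbf{Pr}[H\ne f]$. Our guarantees hold for every choice of $f$, so in particular for the $s$-term DNF closest to $g$. Measuring error against $g$ instead changes it by at most $\eta$.

### 2.3 The Fourier transform

For $A\subseteq\{1,\dots,n\}$ let $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$, and for real-valued $P$ let $\hat P(A)=\mathbf E[P\chi_A]$. We use three standard facts.

- For all $P$ and $Q$, $\mathbf E[PQ]=\sum_A\hat P(A)\hat Q(A)$.
- If $P$ depends only on the variables in $R$, then $\hat P(A)=0$ unless $A\subseteq R$.
- The norm $L_1(\hat P)=\sum_A|\hat P(A)|$ equals 1 when $P$ is a term.

## 3 Two tools

### 3.1 Matching Fourier coefficients

We need the Goldreich–Levin algorithm [5] in the real-valued form given in [9, Lemma 7].

**Lemma 1** *There is an algorithm* `GL` *that, given a membership oracle for $\phi:\{0,1\}^n\to[-1,1]$ and positive $\theta$ and $\delta$, runs in time polynomial in $n$, $1/\theta$ and $\log(1/\delta)$. With probability at least $1-\delta$, it returns a list that contains every $A$ with $|\hat\phi(A)|\ge\theta$ and no $A$ with $|\hat\phi(A)|<\theta/\sqrt2$.*

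Repeated calls to `GL` produce a bounded function with nearly the same spectrum as $g$. The procedure, shown in Figure 1, follows Trevisan, Tulsiani and Vadhan [19] and Feldman [3].

> **Invocation:** $h\leftarrow$ `MATCH`$(MEM(g),\theta,\delta)$
>
> 1. Set $h\leftarrow0$.
> 2. Run `GL` on $g-h$ with threshold $\theta$. If the list is empty, return $h$.
> 3. Take any $A$ in the list, and find the sign $b$ of $\hat g(A)-\hat h(A)$ by sampling.
> 4. Set $h\leftarrow\min\{1,\max\{0,\ h+\tfrac\theta2 b\chi_A\}\}$ and go to step 2.
>
> Figure 1: The `MATCH` algorithm. The Boolean hypothesis $H$ is 1 exactly where $h\ge\frac12$.

**Lemma 2** *With probability at least $1-\delta$,* `MATCH` *returns $h:\{0,1\}^n\to[0,1]$ such that $|\hat g(A)-\hat h(A)|\le\theta$ for all $A$. It runs in time polynomial in $n$, $1/\theta$ and $\log(1/\delta)$.*

**Proof:** Suppose that all calls to `GL` and all sign estimates succeed. Adding $\frac\theta2b\chi_A$ to $h$ changes $\mathbf E[(g-h)^2]$ by
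$$-\theta\,|\hat g(A)-\hat h(A)|+\theta^2/4\le-\theta^2/4.$$
Truncating to $[0,1]$ cannot increase this quantity. It starts at no more than 1, so there are at most $4/\theta^2$ updates, and we halt the algorithm if it exceeds this number. Give each call and each estimate failure probability $O(\delta\theta^2)$. The function $h$ is evaluated by replaying the updates. □

### 3.2 Low-degree coefficients of narrow DNF

The second tool is a consequence of Håstad's switching lemma, due to Mansour [15]; see also [16, Section 4.4].

**Lemma 3 (Mansour)** *There is an absolute constant $c\ge1$ such that, for all positive integers $w$ and $d$, every DNF $F$ of width at most $w$ satisfies $\sum_{|A|\le d}|\hat F(A)|\le(cw)^d$.*

## 4 Learning DNF at a noise rate independent of its size

We first reduce the analysis of `MATCH` to the construction of one auxiliary function. This function appears only in the proof, so it may depend on the unknown target in any way.

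### 4.1 Envelopes

**Definition 4** *A function $P:\{0,1\}^n\to[0,\infty)$ is an $\alpha$-envelope of a Boolean function $f$ if $P(x)=0$ whenever $f(x)=0$, and $\mathbf{Pr}[f=1\text{ and }P<1]\le\alpha$.*

If $h$ and $g$ have about the same correlation with an envelope, then $h$ must be close to 1 on most positive instances. If they also have about the same mean, then $h$ has little weight left for the negative instances. The next lemma is the argument of [13, 3], stated for a general envelope.

**Lemma 5** *Let $P$ be an $\alpha$-envelope of $f$. Let $h$ take values in $[0,1]$ and satisfy $|\mathbf E[g-h]|\le\theta$, and let $H$ be the indicator of $h\ge\frac12$. Then*
$$\mathbf{Pr}[H\ne f]\le4\,\mathbf E[P\cdot1_{f\ne g}]+4\,|\mathbf E[(g-h)P]|+4\alpha+2\eta+2\theta .$$

**Proof:** Wherever $P>0$ we have $f=1$, so $P(1-g)=P\cdot1_{f\ne g}$. Hence
$$\mathbf E[f(1-h)]\le\mathbf E[P(1-h)]+\alpha=\mathbf E[P\cdot1_{f\ne g}]+\mathbf E[(g-h)P]+\alpha .$$
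Next, $|h-f|=2f(1-h)+(h-f)$ at every point, and $\mathbf E[h-f]\le\theta+\eta$. Finally, $H\ne f$ implies $|h-f|\ge\frac12$, so $\mathbf{Pr}[H\ne f]\le2\,\mathbf E|h-f|$. □

The number $Z(x)$ of satisfied terms is a 0-envelope with $Z\le s$ and $L_1(\hat Z)\le s$. With this choice, Lemma 5 bounds the error of `MATCH` by
$$(4s+2)(\eta+\theta).\tag{1}$$
This is the known tolerance of order $\epsilon/s$.

### 4.2 An envelope from random erasures

The envelope $Z$ has a simple spectrum but can be large. The envelope $f$ is bounded by 1 but can have a complicated spectrum. We look for something between the two.

Keep each variable with probability $q$, and delete every term that loses a variable. A positive instance stays positive with probability at least $q^w$, where $w$ is the width, and a negative instance always stays negative. So the survival probability, divided by $q^w$, is an envelope bounded by $q^{-w}$. For example, if the terms have width exactly $w$ and share no variables, this envelope is
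$$q^{-w}\bigl(1-(1-q^w)^Z\bigr),$$
which follows $Z$ until it levels off at $q^{-w}$. Moreover, a large set of variables rarely survives intact, so the averaging suppresses high-degree Fourier coefficients.

**Lemma 6** *Let $F$ be a DNF of width at most $w$, where $w\ge1$, and let $0<q\le1$. There is a function $P$ such that, for every integer $d\ge1$,*

1. $F\le P\le q^{-w}F$;
2. $\sum_{|A|>d}\hat P(A)^2\le q^{-2w}q^{d}$;
3. $\sum_{|A|\le d}|\hat P(A)|\le q^{-w}(cw)^d$.

**Proof:** Let $R$ contain each variable independently with probability $q$. Let $F_R$ be the disjunction of those terms $T$ of $F$ with $V(T)\subseteq R$. Define
$$P(x)=q^{-w}\,\mathbf E_R[F_R(x)].$$
Since $F_R\le F$, we have $P\le q^{-w}F$. If $x$ satisfies a term $T$, then $F_R(x)=1$ whenever $V(T)\subseteq R$, and this has probability at least $q^w$. This proves the first claim.

The function $F_R$ depends only on the variables in $R$, so $\hat F_R(A)=1_{A\subseteq R}\,\hat F_R(A)$. By Cauchy–Schwarz,
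$$\bigl(\mathbf E_R[\hat F_R(A)]\bigr)^2\le\mathbf{Pr}[A\subseteq R]\cdot\mathbf E_R[\hat F_R(A)^2]=q^{|A|}\,\mathbf E_R[\hat F_R(A)^2].\tag{2}$$
Summing over $|A|>d$ and using $\sum_A\hat F_R(A)^2\le1$ gives the second claim.

Each $F_R$ is a DNF of width at most $w$. The third claim therefore follows from Lemma 3 and the triangle inequality. □

### 4.3 Strongly learning DNF

Suppose that we want accuracy $\zeta$ and can afford an envelope of height $q^{-w}=\zeta^{-\gamma}$. The Fourier tail then falls by a factor of $\zeta^\gamma$ every $w$ levels. Thus $O(w/\gamma)$ levels suffice, however small $\zeta$ is.

**Theorem 7** *Let $0<\gamma<1$ and $w=\lceil\log(14s/\epsilon)\rceil$. With probability at least $1-\delta$,* `MATCH` *with a suitable threshold produces a hypothesis $H$ such that every DNF $f$ with at most $s$ terms satisfies*
$$\mathbf{Pr}[H\ne f]\le14\,\eta^{1-\gamma}+\epsilon,\qquad\text{where }\eta=\mathbf{Pr}[f\ne g].$$
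*The running time is $\mathrm{poly}(n,\log(1/\delta))\cdot w^{O(w/\gamma)}$.*

**Proof:** Set
$$\epsilon_0=\epsilon/14,\qquad d=\lceil4w/\gamma\rceil,\qquad\theta=\epsilon_0^2\,(cw)^{-d}.$$
These values do not depend on $f$ or $\eta$. Lemma 2 gives the time bound. Assume that its conclusion holds for the returned $h$.

Fix $f$, and let $F$ consist of its terms of width at most $w$. Then $F\le f$ and $\mathbf{Pr}[F\ne f]\le s2^{-w}\le\epsilon_0$. Put
$$\zeta=\max\{\eta,\epsilon_0\},\qquad q=\zeta^{\gamma/w},$$
and let $P$ be given by Lemma 6. It is an $\epsilon_0$-envelope of $f$ bounded by $\zeta^{-\gamma}$. Therefore
$$\mathbf E[P\cdot1_{f\ne g}]\le\zeta^{-\gamma}\eta\le\eta^{1-\gamma}.$$

Now split the Fourier expansion of $\mathbf E[(g-h)P]$ at degree $d$. For the low degrees, use the guarantee of `MATCH`. For the high degrees, use Cauchy–Schwarz and $\|g-h\|_2\le1$. This gives
$$|\mathbf E[(g-h)P]|\le q^{-w}\bigl(\theta(cw)^d+q^{d/2}\bigr).\tag{3}$$
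Here $q^{-w}\le1/\zeta$, $\theta(cw)^d\le\zeta^2$, and $q^{d/2}\le q^{2w/\gamma}=\zeta^2$. So (3) is at most $2\zeta$.

The case $A=\emptyset$ of Lemma 2 gives $|\mathbf E[g-h]|\le\theta$. By Lemma 5,
$$\mathbf{Pr}[H\ne f]\le4\eta^{1-\gamma}+8\zeta+4\epsilon_0+2\eta+2\theta\le14\eta^{1-\gamma}+14\epsilon_0,$$
where we used $\zeta\le\eta+\epsilon_0$ and $\theta\le\epsilon_0$. □

Applying the theorem with accuracy $\epsilon/2$ and parameter $\gamma/(1+\gamma)$ gives error at most $\epsilon$ whenever $\eta\le(\epsilon/28)^{1+\gamma}$. The parameter $\gamma$ need not be constant. For polynomial $s$ and $1/\epsilon$, taking $\gamma=1/\log\log n$ gives error $O(\eta^{1-o(1)})+\epsilon$ in time $n^{O((\log\log n)^2)}$.

### 4.4 Comparison with previous algorithms

Agnostic learning by Fourier regression [6] needs a sparse polynomial that is close to $f$ on average. No improvement in such approximations can reach the running time of Theorem 7. There are polynomial-size DNFs for which average error $\epsilon$ requires $n^{\Omega(\log(1/\epsilon))}$ parities [4, Appendix B]. An envelope escapes this lower bound because it may exceed $f$ by a factor of $\zeta^{-\gamma}$ on positive instances.

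Gheorghiu escapes the same lower bound by approximating the target separately on many restrictions. His running time is
$$\mathrm{poly}(n)\cdot2^{O(w(1+\log(1/\epsilon)/\log w))},$$
while ours is $\mathrm{poly}(n)\cdot2^{O(w\log w)}$ for fixed $\gamma$. His algorithm has the stronger error guarantee and is faster for large $\epsilon$. Ours has the smaller time bound once $\log(1/\epsilon)$ grows faster than $\log^2w$.

## 5 Learning DNF in polynomial time

The factor $\log w$ in the exponent above comes from Lemma 3. We now avoid it by building an envelope that is a sum of polynomially many terms. This envelope is not as flat as that of Lemma 6, but it is polynomially flatter than $Z$.

The idea is as follows. If a moment of $Z$ is large, then some small set $U$ of variables nearly contains many terms. After we branch on all assignments to $U$, those terms become narrow. In a narrow DNF, all but a limited number of terms are nearly redundant.

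### 5.1 Discarding terms of a narrow DNF

Lovett, Wu and Zhang [14] proved that $(2+\log(1/\alpha)/r)^{O(r)}$ terms of a width-$r$ DNF approximate it to within $\alpha$. The constant in the exponent matters here, so we prove a version with an explicit one. As in [14] and in Rossman's work on shrinkage [17], we consider the first term satisfied by a random partial assignment.

**Lemma 8** *Let $F$ be a DNF of width at most $r\ge0$, and let $\alpha>0$. Some set of at most $8^r/\alpha$ of its terms forms a DNF $F'$ with $\mathbf{Pr}[F'\ne F]\le\alpha$.*

**Proof:** We begin with an observation about projections. Let $C$ be a subset of density $\rho$ in a Boolean cube, and let $\rho(R)$ be the density of its projection onto the coordinates in $R$. The set $C$ lies in the product of its projections onto $R$ and onto the complement $\bar R$. So $\rho\le\rho(R)\rho(\bar R)$, and hence $\rho(R)+\rho(\bar R)\ge2\sqrt\rho$. For a uniformly random set $R$ it follows that
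$$\mathbf E_R[\rho(R)]\ge\sqrt\rho.\tag{4}$$

List the terms of $F$ as $T_1,T_2,\dots$. Let $C_j$ be the set of instances whose first satisfied term is $T_j$, and let $\mu_j$ be its probability. Choose an instance $x$ and a set $R$ of variables uniformly and independently. Let $E_j$ be the event that $T_j$ is the first term that both has all its variables in $R$ and is satisfied by $x$. These events are disjoint.

The event $E_j$ occurs if $V(T_j)\subseteq R$ and $x$ agrees on $R$ with some member of $C_j$. Let $\ell$ be the width of $T_j$. With probability $4^{-\ell}$, we have both $V(T_j)\subseteq R$ and $T_j(x)=1$. Inside the subcube defined by $T_j$, the set $C_j$ has density $2^\ell\mu_j$. Applying (4) to the remaining coordinates gives
$$\mathbf{Pr}[E_j]\ge4^{-\ell}\sqrt{2^\ell\mu_j}\ge8^{-r/2}\sqrt{\mu_j}.$$
Hence $\sum_j\sqrt{\mu_j}\le8^{r/2}$.

Keep the terms with $\sqrt{\mu_j}\ge\alpha8^{-r/2}$. There are at most $8^r/\alpha$ of them. The resulting DNF can differ from $F$ only on the sets $C_j$ of discarded terms, whose total probability is at most $\alpha8^{-r/2}\sum_j\sqrt{\mu_j}\le\alpha$. □

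### 5.2 An envelope with polynomially many terms

We apply the branching step recursively. Define
$$a_0=1,\qquad a_{i+1}=\frac{3a_i}{1+3a_i}.$$
Then $a_i=2/(3-3^{-i})$, which decreases to $2/3$.

**Lemma 9** *Fix integers $k\ge2$, $w\ge1$ and $i\ge0$, and positive reals $t$ and $\alpha$. Let $F$ be a DNF of width at most $w$ with $m\le t/\alpha$ terms. Then $F$ has an $(i\alpha)$-envelope $P$ that is a sum of at most $2^{ikw}m$ terms and satisfies*
$$\|P\|_k\le\bigl(1+i(w+1)\bigr)\,t^{a_i}/\alpha .$$

**Proof:** We use induction on $i$. For $i=0$, take the sum of the terms of $F$. Now assume the claim for $i$. Write $a=a_i$ and $B=1+i(w+1)$, and set
$$M=t^{1/(1+3a)},\qquad L=\frac{t}{M\alpha}=\frac{M^{3a}}{\alpha}=\frac{t^{a_{i+1}}}{\alpha}.$$

*Forming groups.* Suppose there are a set $U$ of at most $kw$ variables and an integer $0\le r\le w$ such that at least $L2^r$ of the remaining terms have exactly $r$ variables outside $U$. Remove those terms and call them a group $G$, with associated values $U_G=U$ and $r_G=r$. Repeat until no such pair exists. The groups are disjoint, so
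$$\sum_G2^{r_G}\le m/L\le M.\tag{5}$$

*The leftover terms.* Let $Z$ be the sum of the terms that belong to no group. For any set $U$ of at most $kw$ variables and any assignment $y$ to $U$,
$$\mathbf E[Z\mid x_U=y]\le\sum_{T\text{ leftover}}2^{-|V(T)\setminus U|}\le\sum_{r=0}^wL2^r\cdot2^{-r}=(w+1)L.$$
We now use a moment argument familiar from subgraph counting [11]. For $0\le j<k$, the function $Z^j$ is a sum of terms $Q$ of width at most $kw$. Each of them satisfies $\mathbf E[QZ]\le(w+1)L\,\mathbf E[Q]$. Summing over $Q$ gives $\mathbf E[Z^{j+1}]\le(w+1)L\,\mathbf E[Z^j]$, and therefore
$$\|Z\|_k\le(w+1)L.\tag{6}$$

*The groups.* Give group $G$ the error allowance $\alpha_G=\alpha2^{r_G}/M$. By (5), these allowances sum to at most $\alpha$.

For each assignment $y$ to $U_G$, restricting the disjunction of $G$ by $y$ gives a DNF $F_{G,y}$ of width at most $r_G$ on the variables outside $U_G$. By Lemma 8, we can keep at most $8^{r_G}/\alpha_G$ of its terms while losing probability at most $\alpha_G$. Apply the inductive hypothesis to the terms kept, with $8^{r_G}$ in place of $t$ and $\alpha_G$ in place of $\alpha$. We obtain an $((i+1)\alpha_G)$-envelope $P_{G,y}$ of $F_{G,y}$ with
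$$\|P_{G,y}\|_k\le\frac{B\,8^{ar_G}}{\alpha_G}=\frac{BM}{\alpha}\,(2^{r_G})^{3a-1}.\tag{7}$$

Let $P_G=\sum_y1_{x_{U_G}=y}\,P_{G,y}$. This is a sum of at most $2^{kw}\cdot2^{ikw}|G|$ terms, and it is an $((i+1)\alpha_G)$-envelope of the disjunction of $G$. Since $\|P_G\|_k^k$ is the average of $\|P_{G,y}\|_k^k$ over $y$, the bound (7) holds for $P_G$ as well. Because $3a-1\ge1$, inequality (5) gives
$$\sum_G\|P_G\|_k\le\frac{BM}{\alpha}\Bigl(\sum_G2^{r_G}\Bigr)^{3a-1}\le\frac{BM^{3a}}\alpha=BL.\tag{8}$$

Finally, let $P=Z+\sum_GP_G$. It vanishes wherever $F$ does, and by a union bound it is an $((i+1)\alpha)$-envelope of $F$. It is a sum of at most $2^{(i+1)kw}m$ terms. By (6) and (8), $\|P\|_k\le(B+w+1)L$, as required. □

### 5.3 Main result

**Theorem 10** *For every fixed $0<\gamma\le1/3$ there is a constant $c_\gamma>0$ with the following property. If*
$$\eta\le c_\gamma\,(\epsilon^2/s)^{2/3+\gamma},$$
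*then* `MATCH` *with a suitable threshold produces, with probability at least $1-\delta$, a hypothesis of error at most $\epsilon$. The running time is polynomial in $n$, $s$, $1/\epsilon$ and $\log(1/\delta)$.*

**Proof:** Let $k=\lceil3/\gamma\rceil$, and take the least $i$ with $a_i\le2/3+\gamma/3$. Set
$$\alpha=\frac{\epsilon}{16(i+1)},\qquad w=\lceil\log(s/\alpha)\rceil,\qquad\theta=\frac{\epsilon}{16\,s\,2^{ikw}}.$$
Since $i$ and $k$ are constants, $1/\theta$ is polynomial in $s/\epsilon$. Lemma 2 gives the time bound. Assume that its conclusion holds.

Delete the terms of $f$ that are wider than $w$, which loses probability at most $\alpha$. Apply Lemma 9 to the rest, with $t=s\alpha$. We get an $(\epsilon/16)$-envelope $P$ of $f$. Every term has spectral norm 1, so $L_1(\hat P)\le s2^{ikw}$, and hence
$$|\mathbf E[(g-h)P]|\le\theta L_1(\hat P)\le\epsilon/16.$$

It remains to bound the effect of the lies. Write $N=s/\epsilon^2$ and $a=a_i$. Because $a\ge2/3$, we have $2-a\le2a$, so
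$$\frac{\|P\|_k}{\epsilon}=O_\gamma\bigl(w\,s^a\epsilon^{a-2}\bigr)=O_\gamma\bigl(wN^a\bigr)=O_\gamma\bigl(wN^{2/3+\gamma/3}\bigr).$$
For $c_\gamma\le1$, the assumption on $\eta$ gives
$$\eta^{1-1/k}\le\sqrt{c_\gamma}\,N^{-2/3-\gamma+1/k}\le\sqrt{c_\gamma}\,N^{-2/3-2\gamma/3}.$$
By Hölder's inequality,
$$\mathbf E[P\cdot1_{f\ne g}]\le\|P\|_k\,\eta^{1-1/k}\le\epsilon\sqrt{c_\gamma}\cdot O_\gamma\bigl(wN^{-\gamma/3}\bigr).$$
Since $w=O_\gamma(\log2N)$, the last factor is bounded by a constant depending only on $\gamma$. Choose $c_\gamma\le1/16$ small enough that the right side is at most $\epsilon/16$. Then $\eta$ and $\theta$ are also at most $\epsilon/16$, and Lemma 5 bounds the error by $(4+4+4+2+2)\epsilon/16=\epsilon$. □

The same run also satisfies (1). It therefore tolerates noise up to the larger of $\Omega(\epsilon/s)$ and the rate in Theorem 10. For small enough $\gamma$, the new rate is polynomially larger whenever $\epsilon\ge s^{-\beta}$ for a fixed $\beta<1$.

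## 6 Learning depth-3 circuits

Random erasures also give envelopes for depth-3 circuits of unbounded fan-in AND and OR gates over literals. Here the size $s$ counts gates, and we assume $s\ge2$. We use two known results.

- **Håstad's switching lemma [8].** Leave each variable of a width-$w$ CNF free with probability $p$, and set the others uniformly. The restricted function has decision-tree depth at least $t$ with probability at most $(5pw)^t$.
- **Tal's bound [18].** There is an absolute constant $c'$ such that every depth-3 circuit $F$ of size at most $s$ satisfies $\sum_{|A|\le d}|\hat F(A)|\le(c'\log^2s)^d$ for all $d\ge1$.

**Theorem 11** *Let $0<\gamma<1$ and $w=\lceil\log(52s/\epsilon)\rceil$. Depth-3 circuits of size $s$ can be learned from $MEM(g)$ to error $26\eta^{1-\gamma}+\epsilon$, with probability at least $1-\delta$, in time $\mathrm{poly}(n,\log(1/\delta))\cdot w^{O(w^2/\gamma)}$.*

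**Proof:** Set $\epsilon_0=\epsilon/26$ and $d=\lceil80w^2/\gamma\rceil$, and run `MATCH` with $\theta=\epsilon_0^2(c'w^2)^{-d}$. The guarantee of Lemma 2 and the quantity $\mathbf E|h-f|$ bounded in the proof of Lemma 5 are unchanged when $f$, $g$ and $h$ are all complemented. So we may assume that $f$ is an OR of CNFs. We may also assume that no clause contains a variable together with its negation.

Shorten every clause that has more than $w$ literals to exactly $w$ literals. The resulting circuit $F$ satisfies $F\le f$ and $\mathbf{Pr}[F\ne f]\le\epsilon_0$.

Put $\zeta=\max\{\eta,\epsilon_0\}$, $q=\zeta^{\gamma/w}$ and $p=1/(10w)$. Let $J$ contain each variable independently with probability $p$. Let $E$ contain each member of $J$ independently with probability $1-q$. Form $F^E$ by deleting from every clause the literals on variables in $E$, and define
$$P=2q^{-w}\,\mathbf E_E[F^E].$$
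Clearly $P\le2\zeta^{-\gamma}f$.

Choose $x$ uniformly and free the variables in $J$. By the switching lemma and a union bound, all the CNFs of $F$ then have decision-tree depth less than $w$, except with probability $s2^{-w}\le\epsilon_0/2$. By Markov's inequality, for all but an $\epsilon_0$ fraction of $x$ this event has probability at least $1/2$ over $J$.

Take such an $x$ with $F(x)=1$, such a $J$, and a CNF that accepts $x$. With probability at least $q^w$, the set $E$ avoids the path that $x$ follows in the decision tree of this CNF. The CNF then accepts however the variables of $E$ are set. So each of its clauses has a true literal outside $E$, and $F^E(x)=1$. Thus $P(x)\ge1$, and $P$ is a $2\epsilon_0$-envelope of $f$.

Since $\gamma\ln(1/\zeta)\le w$, we have $1-q\ge\gamma\ln(1/\zeta)/(2w)$. A set of more than $d$ variables therefore avoids $E$ with probability at most $e^{-p(1-q)d}\le\zeta^4$. Arguing as in (2) and (3), with Tal's bound in place of Lemma 3, we get
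$$|\mathbf E[(g-h)P]|\le2\zeta^{-\gamma}(\epsilon_0^2+\zeta^2)\le4\zeta.$$
By Lemma 5, the error is at most $8\eta^{1-\gamma}+16\zeta+8\epsilon_0+2\eta+2\theta\le26\eta^{1-\gamma}+\epsilon$. □

For polynomial $s$ and $1/\epsilon$, this time is $n^{O(\log n\log\log n)}$. The agnostic algorithm of [4, Theorem 1.3] takes time $n^{O(\log^2n/\log\log n)}$ in the same setting.

## 7 Other learning models

### 7.1 Nonuniform distributions

Jackson proves his theorem for every distribution $D$ with $D(x)\le\kappa2^{-n}$, given an oracle for $D$, in time polynomial in $\kappa$. Theorem 7 has a similar extension.

**Corollary 12** *Suppose that the learner is given $\kappa$ and an oracle for such a $D$, and that noise and error are measured under $D$. Then it can achieve error $14\kappa^\gamma\eta^{1-\gamma}+\epsilon$ in the time stated in Theorem 7, with $w=\lceil\log(14\kappa s/\epsilon)\rceil$.*

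**Proof:** Let $\omega=2^nD/\kappa$, which takes values in $[0,1]$. Run `MATCH` with $\omega(g-h)$ in place of $g-h$. The proof of Lemma 2, applied to $\mathbf E[\omega(g-h)^2]$, shows that on termination all Fourier coefficients of $\omega(g-h)$ have magnitude at most $\theta$.

Now follow the proof of Theorem 7 with $\theta=(\epsilon_0/\kappa)^2(cw)^{-d}$ and $q=(\zeta/\kappa)^{\gamma/w}$. The deleted terms have probability at most $\epsilon_0$ under $D$. The envelope is bounded by $(\kappa/\zeta)^\gamma$, and
$$|\mathbf E_D[(g-h)P]|=\kappa\,|\mathbf E[\omega(g-h)P]|\le\kappa\cdot\frac\kappa\zeta\cdot2\Bigl(\frac\zeta\kappa\Bigr)^2=2\zeta.$$
Also $|\mathbf E_D[g-h]|\le\kappa\theta\le\epsilon_0$. The proof of Lemma 5 is valid under any distribution, so the bound follows. □

### 7.2 Learning without membership queries

**Corollary 13** *The error bound of Theorem 7 can be achieved from uniform random examples of $g$ alone, in time $(nw)^{O(w/\gamma)}\cdot\mathrm{poly}(\log(1/\delta))$.*

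**Proof:** The proof of Theorem 7 uses the guarantee of `MATCH` only for $|A|\le d$. Replace `GL` by a procedure that estimates each such coefficient of $g-h$ to within $\theta/4$ and reports those whose estimates have magnitude at least $3\theta/4$. Unreported coefficients have magnitude at most $\theta$. Reported ones have magnitude at least $\theta/2$, which suffices for the proof of Lemma 2. □

For fixed $\gamma$ and polynomial $s/\epsilon$, this time is $n^{O(\log(s/\epsilon))}$. It matches Verbeurgt's bound [20] for noise-free examples, up to the constant in the exponent.

## 8 Further work

The main open question is whether error $\eta^{\Omega(1)}+\epsilon$ can be reached in time polynomial in $n$, $s$ and $1/\epsilon$. A first step would be to replace the exponent $2/3$ in Theorem 10 by an arbitrarily small constant. Our proof adds up the norms of the groups as though they were all large on the same instances, and this may be wasteful.

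A second question concerns the factor $\eta^{-\gamma}$ in Theorem 7. Can error $O(\eta)+\epsilon$ be reached in time $n^{O(\log\log n)}$?
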